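# Sum rule and efficiency limits for force-based sampling of large harmonic systems: near-optimality of the "middle" scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

When its friction coefficient is tuned to a harmonic mode of frequency $\omega$ and its time interval is near the stability limit, the "middle" Langevin scheme spends about $\omega_+/\omega$ force evaluations per effective sample of that mode. Here $\omega_+$ is the highest frequency of the system. We bound how much any other algorithm can gain, including nonlinear, adaptive and time-dependent ones. The setting is a harmonic system with unknown normal modes and frequencies filling a band, in the limit of many degrees of freedom at fixed run length. Efficiency is measured by the mean square error of nonnegatively weighted averages of the potential energy of each mode, with at most one recorded configuration per force evaluation. We prove a sum rule for the effective sample sizes at all frequencies, assuming that every average has a modest accuracy over the whole band. It shows that the costs of different octaves add. For long runs, one run of the middle scheme per octave is therefore optimal up to a universal constant, whatever accuracies are prescribed for the octaves. A second inequality gives explicit constants at the stability limit. For a broad band, the worst-mode cost of the optimally damped middle scheme is within a factor $4+o(1)$ of the best possible. For a band of at least one octave, and any friction from the optimal value to the high friction limit, no algorithm is six times as efficient at every frequency.

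## I. Introduction

Most of the work in a molecular simulation goes into evaluating forces. A sampling method is therefore judged by the number of force evaluations it needs to reach a given statistical error. This number can be computed exactly for harmonic systems, which are the usual guide in designing thermostats. In the present paper we derive lower bounds on it that do not depend on the form of the algorithm.

Use mass-weighted coordinates, set $\beta=1/k_BT=1$, and consider the Hamiltonian

$$H=\tfrac12\mathbf p^T\mathbf p+\tfrac12\mathbf x^T\mathbf A\mathbf x \tag{1}$$

with $D$ degrees of freedom. The normal-mode frequencies lie in a band $[\omega_-,\omega_+]$ with $0<\omega_-<\omega_+$. We write $r=\omega_+/\omega_-$.

Li *et al.*[1] compared twelve splitting schemes for the Langevin equation on this model. They recommended the "middle" scheme[2], whose real dynamics case is the BAOAB algorithm[3], and related it to the algorithm of Ref. [4]. For a time interval $\Delta t$ they found that the correlation time of the potential has the minimum $1/\omega+\Delta t/2$. They advised a friction coefficient between roughly the minimizer and infinity. These conclusions compare Langevin schemes with one another. They leave open what can be gained from memory, time-dependent parameters, many replicas, or feedback.

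Two lines of work bear on this question. Ceriotti, Bussi and Parrinello[5] fitted colored-noise thermostats that are efficient over several decades of frequency. They observed numerically that the efficiency falls as the range widens, however many auxiliary momenta are used (see also Ref. [6]).

Lower bounds for arbitrary algorithms were obtained by Chewi *et al.*[7]. In high dimension, of order $r\ln D$ force evaluations are needed to produce *one* configuration that is accurate in total variation. Zhou and Suzuki[8] extended the range of this bound, and Dogariu[9] found the sharp constant for the number of parallel rounds. Related bounds hold for linear systems and the trace of the inverse[10]. These results do not give the cost of each further effective sample in a long run, and they do not distinguish between modes.

Our main result is a sum rule. Suppose that an algorithm makes $k$ force evaluations, records at most $k$ configurations, and obtains $N(\omega)\ge8+\ln r$ effective samples at each frequency of the band. In the large-system setting of Section II, with $r\ge2$,

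$$\int_{\omega_-}^{\omega_+}N(\omega)\sqrt{1-\frac{\omega_-^2}{\omega^2}}\;\frac{\omega_+\,d\omega}{\omega^2}\le \text{const}\times k , \tag{2}$$

with a universal constant. The rule remains true when the recorded configurations are weighted differently for different octaves, and it is then matched by runs of the middle scheme.

Several ingredients are borrowed. The passage from adaptive algorithms to polynomials in the Hessian follows Refs. [7, 8]. Those works bound the degree of each polynomial. We need a bound on the degrees of all minors of a polynomial matrix, which is its McMillan degree in linear systems theory[11]. We then use Potapov's elementary factors[12] and a theorem on matrix-valued Hilbert transforms[13, 14]. The idea that analyticity limits a frequency-integrated performance goes back to Bode[15].

Section II defines the algorithms and their efficiency. Section III reduces a general algorithm to a linear scheme. Section IV proves the sum rule and the matching upper bound. Section V gives a bound with explicit constants, which Section VI applies to the choice of the friction coefficient. Section VII concludes.

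## II. Effective sample size as the measure of efficiency

**1. Force-based algorithms**

For each $D$ fix frequencies $\omega_1,\dots,\omega_D$ in the band. Assume that their empirical distribution converges weakly to a density of states $\varrho$ whose support is the whole band. Let

$$\mathbf A=\mathbf O\boldsymbol\Lambda\mathbf O^T,\qquad \boldsymbol\Lambda=\mathrm{diag}(\omega_1^2,\dots,\omega_D^2), \tag{3}$$

where $\mathbf O$ is a uniformly distributed orthogonal matrix. Its columns $\mathbf e_m$ are the normal modes. The algorithm may know $\boldsymbol\Lambda$, but it does not know $\mathbf O$.

An *algorithm* evaluates the force at $k$ points. Each point is any measurable function of the earlier forces and of random numbers independent of $\mathbf O$. Potential energies at these points are then known as well. From the same information the algorithm produces $n$ *records* $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^D$ and weights $w_1,\dots,w_n\ge0$. The records need not be points at which the force was evaluated. Equilibration is counted in $k$.

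The estimate of the mean potential energy of mode $m$ is

$$\bar U_m=\sum_{a=1}^n w_a\,\tfrac12\omega_m^2(\mathbf e_m\cdot\mathbf y_a)^2 . \tag{4}$$

The ordinary time average has $w_a=1/n$. In the Boltzmann distribution the potential energy of a mode has mean $1/2$ and variance $1/2$. An average of $N$ independent exact samples thus has mean square error $1/(2N)$.

**Definition.** A continuous function $N(\omega)>0$ on the band is *attainable* with $k$ evaluations and $n$ records if, for all large $D$, some algorithm satisfies

$$2\,\mathbb E\left(\bar U_m-\tfrac12\right)^2\le\frac1{N(\omega_m)}\qquad(m=1,\dots,D). \tag{5}$$

The expectation includes the average over $\mathbf O$. Functions $N_1,\dots,N_J$ are *jointly attainable* if, for all large $D$, one algorithm produces one set of records and $J$ sets of weights, and the $j$-th set satisfies Eq. (5) with $N_j$.

Eq. (5) accounts for both bias and variance. No stationarity, Markov property or fluctuation-dissipation relation is assumed. Some restriction to large $D$ is necessary, because $D$ evaluations determine $\mathbf A$.

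Many schemes apply the same linear recursion with Gaussian noise to every coordinate, with coefficients independent of the trajectory. The error of a mode then depends only on its frequency. For such schemes our bounds apply directly to the one-dimensional oscillator, with $\omega$ ranging over the band.

We say that a method has *cost* $T(\omega)$ if, for every $\epsilon\in(0,1)$ and all large $k$, it attains $(1-\epsilon)k/T(\omega)$ with $k$ evaluations and at most $k$ records. Thus $T$ counts force evaluations per effective sample.

**2. Middle scheme**

Let $\omega_+\Delta t<2$ and let $\gamma>0$ be the friction coefficient. Put $g=\tanh(\gamma\Delta t/2)$ for real dynamics and $g=\coth(\gamma\Delta t/2)$ for virtual dynamics. The high friction limit is $g=1$. The correlation times $\tau_{pot}$ in Eqs. (182) and (199) of Ref. [1] can be written together as

$$T_g(\omega)\equiv\frac{2\tau_{pot}}{\Delta t}-1=\frac{2g}{\omega^2\Delta t^2}+\frac1{2g}. \tag{6}$$

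This is the sum of the normalized autocorrelation function of the potential over all integer lags.

It is also the cost in the sense just defined. The one-step matrix of a mode has determinant $\pm e^{-\gamma\Delta t}$ and trace $(1\pm e^{-\gamma\Delta t})(1-\omega^2\Delta t^2/2)$, so its powers decay geometrically, uniformly on the band. A stationary trajectory is the sum of the trajectory started at $\mathbf x=\mathbf p=0$ and an independent, geometrically decaying term. The stationary configurational distribution is exact[1]. The average over $k$ steps from the origin therefore has bias $O(1/k)$ and variance $(1+o(1))T_g/(2k)$, uniformly on the band.

At a given frequency, Eq. (6) is smallest for $g=\omega\Delta t/2$, where it equals $2/(\omega\Delta t)$. As $\Delta t$ approaches the stability limit $2/\omega_+$, the cost tends to

$$T_g^*(\omega)=\frac{g\,\omega_+^2}{2\omega^2}+\frac1{2g},\qquad \min_gT_g^*(\omega)=\frac{\omega_+}{\omega}. \tag{7}$$

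## III. Reduction of a general algorithm to a linear scheme

Write $\lambda=\omega^2$ and $s=k+n$. For a real symmetric matrix $\mathbf F$ define

$$\mathcal E(\mathbf F)=\operatorname{tr}\mathbf F^2+\tfrac12(\operatorname{tr}\mathbf F-1)^2 . \tag{8}$$

**Lemma 1.** *Let $N_1,\dots,N_J$ be jointly attainable with $k$ evaluations and $n$ records. There exist a random real $n\times s$ polynomial matrix $\boldsymbol\Phi(\lambda)$ and random nonnegative diagonal matrices $\mathbf W_j$, constant in $\lambda$, with two properties.*

*(i) Every minor of $\boldsymbol\Phi$, of any size, has degree at most $k$.*

*(ii) The matrices $\mathbf F_j(\lambda)=\lambda\mathbf W_j^{1/2}\boldsymbol\Phi\boldsymbol\Phi^T\mathbf W_j^{1/2}$ satisfy, throughout the band,*

$$\mathbb E\,\mathcal E\big(\mathbf F_j(\omega^2)\big)\le 1/N_j(\omega). \tag{9}$$

The proof takes three steps.

**1. Gaussian representation**

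Eq. (4) is unchanged if a record is rescaled and its weights are adjusted to compensate. We may therefore assume that the diagonal weight matrices satisfy $\sum_j\mathbf W_j=\mathbf 1$. A record whose weights all vanish is first replaced by the zero vector.

Let $\mathbf z_1,\dots,\mathbf z_s$ be the $k$ evaluation points followed by the $n$ records, and put $\tilde{\mathbf z}_a=\mathbf O^T\mathbf z_a$. Let $V_a$ be the span of the $\tilde{\mathbf z}_l$ with $l\le a$ and the $\boldsymbol\Lambda\tilde{\mathbf z}_l$ with $l\le\min(a,k)$.

Condition on the random numbers of the algorithm and reveal $\mathbf O$ in stages. At stage $a$ the vector $\mathbf z_a$ is already determined. We reveal its preimage $\tilde{\mathbf z}_a$ and then, if $a\le k$, the image $\mathbf O\boldsymbol\Lambda\tilde{\mathbf z}_a=\mathbf A\mathbf z_a$. A uniform isometry, conditioned on the image or preimage of a fixed vector, is uniform among the isometries obeying that condition. By induction, after stage $a$ the restriction of $\mathbf O$ to $V_a$ is known, and $\mathbf O$ is uniform among the orthogonal matrices with that restriction.

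It follows that $\tilde{\mathbf z}_a$ is a known vector of $V_{a-1}$ plus a known multiple of a uniform unit vector $\mathbf u\in V_{a-1}^\perp$. If the multiple is nonzero, set $\boldsymbol\xi_a=R\mathbf u+\boldsymbol\xi'$. Here $R$ is a fresh chi-distributed variable with $\dim V_{a-1}^\perp$ degrees of freedom, and $\boldsymbol\xi'$ is a fresh standard Gaussian vector in $V_{a-1}$. If the multiple is zero, let $\boldsymbol\xi_a$ be a fresh standard Gaussian vector in $\mathbb R^D$.

The fresh variables reveal nothing further about $\mathbf O$. Given the earlier stages, $\boldsymbol\xi_a$ is standard Gaussian. Hence $\boldsymbol\xi_1,\dots,\boldsymbol\xi_s$ are independent standard Gaussian vectors, and

$$\tilde{\mathbf z}_a\in\operatorname{span}\{\boldsymbol\xi_1,\dots,\boldsymbol\xi_a;\ \boldsymbol\Lambda\tilde{\mathbf z}_l:\ l<a,\ l\le k\}. \tag{10}$$

**2. Degree of the minors**

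Choose the coefficients in Eq. (10) measurably, for example with minimum norm. Let $\boldsymbol\eta_m\in\mathbb R^s$ collect the $m$-th components of the $\boldsymbol\xi_a$. Let $\mathbf q_m\in\mathbb R^k$ collect those of $\tilde{\mathbf z}_1,\dots,\tilde{\mathbf z}_k$.

By Eq. (10), $\mathbf q_m=\mathbf G_0\boldsymbol\eta_m+\omega_m^2\mathbf G_1\mathbf q_m$, with $\mathbf G_1$ strictly lower triangular. The records have mode coordinates $\mathbf H_0\boldsymbol\eta_m+\omega_m^2\mathbf H_1\mathbf q_m$. The four coefficient matrices are random, but they are the same for all $m$. The mode coordinates of the records are therefore $\boldsymbol\Phi(\omega_m^2)\boldsymbol\eta_m$, where

$$\boldsymbol\Phi(\lambda)=\mathbf H_0+\lambda\mathbf H_1(\mathbf 1-\lambda\mathbf G_1)^{-1}\mathbf G_0 . \tag{11}$$

A square submatrix $\boldsymbol\Phi'$ has the same form, with submatrices $\mathbf H_0',\mathbf H_1',\mathbf G_0'$. Since $\det(\mathbf 1-\lambda\mathbf G_1)=1$, the Schur complement formula gives

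$$\det\boldsymbol\Phi'=\det\begin{pmatrix}\mathbf 1-\lambda\mathbf G_1&\mathbf G_0'\\-\lambda\mathbf H_1'&\mathbf H_0'\end{pmatrix}. \tag{12}$$

Only $k$ columns depend on $\lambda$, each affinely. This proves (i) for every $D$.

**3. Limit of many degrees of freedom**

Put $\mathbf Q_j=\lambda\boldsymbol\Phi^T\mathbf W_j\boldsymbol\Phi$. The $j$-th estimate obeys $2\bar U_m=\boldsymbol\eta_m^T\mathbf Q_j(\omega_m^2)\boldsymbol\eta_m$. Because $\mathbf Q_j$ may depend on the $\boldsymbol\eta_m$, we need a law of large numbers that is uniform in $\mathbf Q_j$.

Consider the finite-dimensional space of pairs $(\mathbf Q,c)$, where $c$ is real and $\mathbf Q$ is a symmetric $s\times s$ polynomial matrix of degree at most $2k+1$. For a continuous function $\chi\ge0$ on the band, not identically zero, define the quadratic forms

$$\begin{aligned}\mathcal Q_D(\mathbf Q,c)&=\frac1{2D}\sum_m\chi(\omega_m)\left[\boldsymbol\eta_m^T\mathbf Q(\omega_m^2)\boldsymbol\eta_m-c\right]^2,\\ \mathcal Q(\mathbf Q,c)&=\int\chi\left[\operatorname{tr}\mathbf Q^2+\tfrac12(\operatorname{tr}\mathbf Q-c)^2\right]d\varrho .\end{aligned} \tag{13}$$

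Each coefficient of $\mathcal Q_D$ is an average of independent variables with bounded variances. It converges in probability to the corresponding coefficient of $\mathcal Q$. The form $\mathcal Q$ is positive definite, since $\chi\,d\varrho$ has infinite support. Thus $\mathcal Q_D\ge(1-\epsilon_D)\mathcal Q$ on the entire space, where $\epsilon_D\in[0,1]$ tends to zero in probability. Moreover, Eq. (5) gives

$$\limsup_{D\to\infty}\mathbb E\,\mathcal Q_D(\mathbf Q_j,1)\le\int\frac{\chi}{N_j}\,d\varrho . \tag{14}$$

Taking $\chi=1$ shows that the coefficients of every $\mathbf Q_j$ are bounded in probability. The same holds for $\boldsymbol\Phi$, because $\sum_j\operatorname{tr}\mathbf Q_j=\lambda\operatorname{tr}\boldsymbol\Phi^T\boldsymbol\Phi$. Along a subsequence, $(\boldsymbol\Phi,\mathbf W_1,\dots,\mathbf W_J)$ therefore converges in law. Property (i) is a closed condition and passes to the limit.

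For the limit, Fatou's lemma gives $\mathbb E\,\mathcal Q(\mathbf Q_j,1)\le\int\chi N_j^{-1}d\varrho$ for every $\chi$. The matrices $\mathbf Q_j$ and $\mathbf F_j$ have the same nonzero eigenvalues. Hence Eq. (9) holds $\varrho$-almost everywhere, and so on a dense set. Continuity in $\omega$ and Fatou's lemma extend it to the whole band. ∎

## IV. Sum rule for the harmonic system

Formally integrating Eq. (7) over all frequencies gives $\int_0^\infty\omega_+\,d\omega/(\omega^2T_g^*)=\pi$ for every $g$. Changing the friction thus moves efficiency from one frequency to another. We now show that a similar restriction holds for every algorithm.

Let $r\ge2$ and define

$$J=\lfloor\log_2r\rfloor,\qquad\Omega_j=\omega_+r^{-j/J},\qquad I_j=[\Omega_j,\Omega_{j-1}],\qquad N_{\min}=8+\ln r. \tag{15}$$

The intervals $I_1,\dots,I_J$ cover the band, and $2\le\Omega_{j-1}/\Omega_j<4$. We call them octaves.

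**Theorem 1 (sum rule).** *There is a universal constant $C$ with the following property. Let $r\ge2$, and let $N_1,\dots,N_J$ be jointly attainable with $k$ evaluations and $n$ records. If every $N_j$ is at least $N_{\min}$ on the whole band, then*

$$\sum_{j=1}^J\int_{I_j}N_j(\omega)\sqrt{1-\frac{\omega_-^2}{\omega^2}}\;\frac{\omega_+\,d\omega}{\omega^2}\le C(k+n). \tag{16}$$

Eq. (2) is the case in which all sets of weights coincide.

Below, $\|\cdot\|_p$ denotes the Schatten norm, that is, the $\ell^p$ norm of the singular values. Let $P_+$ be the Riesz projection on $L^2(\mathbb R)$, applied entrywise. Among rational functions vanishing at infinity, it fixes those with poles only in the lower half-plane and annihilates those with poles only in the upper half-plane. If $\mathbf Y$ vanishes near $v$, then $P_+\mathbf Y(v)=(2\pi\mathrm i)^{-1}\int\mathbf Y(u)(u-v)^{-1}du$.

We use one substantial published result. The Hilbert transform is bounded on $L^q(\mathbb R)$ with values in the Schatten $p$-class, for all $1<p,q<\infty$ (Ref. [13]; Chapter 5 of Ref. [14]). In particular, there is a constant $C_0$, independent of the size of the matrices, such that

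$$\int_{\mathbb R}\|P_+\mathbf Y\|_{4/3}^4\,dv\le C_0\int_{\mathbb R}\|\mathbf Y\|_{4/3}^4\,dv . \tag{17}$$

**1. Effective sample size and a matrix norm**

Take $\boldsymbol\Phi$ and $\mathbf W_j$ from Lemma 1. Parameterize the band by a real variable $v$ and define

$$\lambda(v)=\omega_-^2+\frac{\omega_+^2-\omega_-^2}{1+v^2},\qquad \mathbf X(v)=\frac{\sqrt{\omega_+^2-\omega_-^2}}{v+\mathrm i}\,\boldsymbol\Phi(\lambda(v))^T,\qquad\mathbf X_j=\mathbf X\mathbf W_j^{1/2}. \tag{18}$$

For real $v$,

$$\mathbf X_j^\dagger\mathbf X_j=\theta\,\mathbf F_j,\qquad\theta(v)=1-\frac{\omega_-^2}{\lambda(v)}=\frac{r^2-1}{r^2+v^2}. \tag{19}$$

Eq. (9) and $N_j\ge8$ imply $\mathbb E\operatorname{tr}\mathbf F_j\ge1/2$ and $\mathbb E\operatorname{tr}\mathbf F_j^2\le1/N_j$. Hölder's inequality, first for the singular values and then for the expectation, gives

$$\frac\theta2\le\mathbb E\|\mathbf X_j\|_2^2\le\left(\mathbb E\|\mathbf X_j\|_{4/3}^4\right)^{1/4}\left(\mathbb E\|\mathbf X_j\|_4^4\right)^{1/4}.$$

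Since $\mathbb E\|\mathbf X_j\|_4^4\le\theta^2/N_j$, we obtain

$$\theta^2N_j\le16\,\mathbb E\|\mathbf X_j\|_{4/3}^4 . \tag{20}$$

It remains to bound the integral of the right-hand side.

**2. Removal of the poles**

The matrix $\mathbf X$ vanishes at infinity and has poles only at $\pm\mathrm i$. By Lemma 1(i), its minors have poles of order at most $k$ at $\mathrm i$ and at most $k+n$ at $-\mathrm i$. Consider the elementary factors

$$\mathbf 1-\boldsymbol\Pi+b(v)\boldsymbol\Pi,\qquad b(v)=\frac{v-\mathrm i}{v+\mathrm i}, \tag{21}$$

where $\boldsymbol\Pi$ is an orthogonal projection of rank one. They are unitary for real $v$.

Appendix A constructs a product $\mathbf B_+$ of at most $k$ such factors for which $\mathbf B_+\mathbf X$ has no pole at $\mathrm i$. It also gives a product $\mathbf B_-$ of at most $k+n$ inverse factors for which $\mathbf B_-\mathbf X$ has no pole at $-\mathrm i$. With $\mathbf Z=\mathbf B_+-\mathbf B_-$, it follows that

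$$\mathbf B_+\mathbf X_j=P_+(\mathbf Z\mathbf X_j). \tag{22}$$

The left-hand side has the same singular values as $\mathbf X_j$. The matrix $\mathbf Z$ is common to all octaves, which is why their costs will add.

Put $d=2k+n$. The matrix $\boldsymbol\Theta=\mathbf B_-^{-1}\mathbf B_+$ is a product of $d'\le d$ factors of the form (21). On the real line, $\mathbf Z$ has the same singular values as $\mathbf 1-\boldsymbol\Theta$, and these are at most 2. Telescoping the product gives $\|\mathbf Z\|_1\le d\,|1-b|=2d/\sqrt{1+v^2}$. Consequently,

$$\|\mathbf Z\|_4^4\le4\|\mathbf Z\|_2^2,\qquad\|\mathbf Z\|_4^4\le\frac{16d}{\sqrt{1+v^2}}. \tag{23}$$

The function $\operatorname{tr}(\mathbf 1-\boldsymbol\Theta)$ is analytic in the closed upper half-plane and equals $2\mathrm id'/v+O(v^{-2})$ at infinity. Closing the contour by a semicircle shows that its integral over $[-R,R]$ tends to $2\pi d'$. Since $\|\mathbf Z\|_2^2=2\operatorname{Re}\operatorname{tr}(\mathbf 1-\boldsymbol\Theta)$,

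$$\int_{\mathbb R}\|\mathbf Z\|_2^2\,dv\le4\pi d . \tag{24}$$

Now $\|\mathbf Z\mathbf X_j\|_{4/3}\le\|\mathbf Z\|_4\|\mathbf X_j\|_2$, and

$$\|\mathbf X_j\|_2^4=\theta^2(\operatorname{tr}\mathbf F_j)^2\le2+4\theta^2\mathcal E(\mathbf F_j).$$

Use the first bound of Eq. (23) with the first term and the second bound with the second term. Eq. (9) then gives, for every $j$ and every real $v$,

$$\mathbb E\|\mathbf Z\mathbf X_j\|_{4/3}^4\le h(v)^4\equiv8\,\mathbb E\|\mathbf Z\|_2^2+\frac{64\,d\,\theta^2}{N_{\min}\sqrt{1+v^2}} . \tag{25}$$

Because $\theta\le\min(1,r^2/v^2)$, the integral of $\theta^2/\sqrt{1+v^2}$ over $\mathbb R$ is at most $2(\ln r+5/4)\le2N_{\min}$. Together with Eq. (24), this yields

$$\int_{\mathbb R}h^4\,dv\le(32\pi+128)\,d . \tag{26}$$

**3. Summation over the octaves**

On the positive half-line, $v^2=(\omega_+^2-\omega^2)/(\omega^2-\omega_-^2)$. Let $v_j$ correspond to $\Omega_j$, so that $v_0=0$ and $v_J=\infty$. Halving $\omega$ at least doubles $v$, and so $v_{j+1}\ge2v_j$. With $v_{-1}=0$ and $v_{J+1}=\infty$, define

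$$S_j=(v_{j-1},v_j),\qquad S_j^*=\{u\in\mathbb R:\ v_{j-2}\le|u|\le v_{j+1}\}.$$

Split $\mathbf Z\mathbf X_j=\mathbf Y_j'+\mathbf Y_j''$, where $\mathbf Y_j'$ is the restriction to $S_j^*$.

Almost every point belongs to at most three of the sets $S_j^*$. Eqs. (17) and (25) therefore give

$$\sum_j\int_{S_j}\mathbb E\|P_+\mathbf Y_j'\|_{4/3}^4\,dv\le3C_0\int_{\mathbb R}h^4\,dv . \tag{27}$$

If $v\in S_j$ and $u\notin S_j^*$, then $|u|\le v/2$ or $|u|\ge2v$. In both cases $|u-v|\ge(|u|+v)/3$. The integral formula for $P_+$ and Minkowski's inequality give, on $S_j$,

$$\left(\mathbb E\|P_+\mathbf Y_j''(v)\|_{4/3}^4\right)^{1/4}\le\tilde h(v)\equiv\frac3{2\pi}\int_0^\infty\frac{h(u)+h(-u)}{u+v}\,du . \tag{28}$$

By Hilbert's inequality[16], the kernel $1/(u+v)$ has norm $\pi\sqrt2$ on $L^4(0,\infty)$. Hence $\int_0^\infty\tilde h^4\le324\int_{\mathbb R}h^4$. The sets $S_j$ are disjoint, so Eqs. (20), (22) and (26)-(28) combine to give

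$$\sum_j\int_{S_j}\theta^2N_j\,dv\le128\,(3C_0+324)(32\pi+128)\,d . \tag{29}$$

Finally, for $r\ge2$,

$$\theta^2\left|\frac{dv}{d\omega}\right|=\frac{(\omega_+^2-\omega_-^2)\sqrt{\omega^2-\omega_-^2}}{\omega^3\sqrt{\omega_+^2-\omega^2}}\ge\frac{\sqrt3}2\,\frac{\omega_+}{\omega^2}\sqrt{1-\frac{\omega_-^2}{\omega^2}} . \tag{30}$$

Changing variables in Eq. (29) proves Theorem 1. ∎

**4. Minimum number of force evaluations**

Prescribe numbers $M_1,\dots,M_J>0$ and a scale $t>0$. We ask for jointly attainable functions with $N_j\ge tM_j$ on $I_j$ and $N_j\ge N_{\min}$ on the whole band. Let $K(t)$ be the smallest $k$ for which this is possible with at most $k$ records.

**Theorem 2 (the costs of the octaves add).** *There is a universal constant $c>0$ such that, for $r\ge2$,*

$$c\,t\sum_{j=1}^JM_j\frac{\omega_+}{\Omega_j}\;\le\;K(t)\;\le\;(1+o(1))\,t\sum_{j=1}^JM_j\frac{\omega_+}{\Omega_j}. \tag{31}$$

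*The lower bound holds for every $t$. The upper bound refers to $t\to\infty$ with the band and the $M_j$ fixed. It is achieved by $J$ runs of the middle scheme with real dynamics.*

*Proof.* We have $\omega_-\le\Omega_j$ and $I_j\supset[\Omega_j,2\Omega_j]$. The substitution $u=\Omega_j/\omega$ therefore gives

$$\int_{I_j}\sqrt{1-\frac{\omega_-^2}{\omega^2}}\,\frac{\omega_+d\omega}{\omega^2}\ge\frac{\omega_+}{\Omega_j}\int_{1/2}^1\sqrt{1-u^2}\,du>0.3\,\frac{\omega_+}{\Omega_j}.$$

Theorem 1 yields the lower bound with $c=0.15/C$.

For the upper bound, fix $\epsilon>0$ and $\Delta t<2/\omega_+$. In run $j$ take $g=\Omega_j\Delta t/2<1$. By Eq. (6), $T_g\le2/(\Omega_j\Delta t)$ on $I_j$. Let this run have $\lceil2(1+\epsilon)tM_j/(\Omega_j\Delta t)\rceil$ steps, and let the $j$-th estimate be its time average. For large $t$ it gives at least $tM_j$ effective samples on $I_j$. It also gives at least $N_{\min}$ everywhere, since $T_g$ is bounded on the band. Now let $\epsilon\to0$ and $\Delta t\to2/\omega_+$. ∎

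Every force evaluation acts on all modes at once, so one might hope to replace the sum in Eq. (31) by its largest term. Theorem 2 shows that sharing evaluations between octaves saves at most a constant factor.

## V. Characteristic correlation time

We have not evaluated the constant $C$. A different argument gives explicit constants for a weighted mean of the cost, and hence of the correlation time in Eq. (6).

Choose $\omega_*\in[\omega_-,\omega_+)$ and put

$$\rho=\frac{\omega_+}{\omega_*},\qquad\ell=\ln\frac{\rho+1}{\rho-1},\qquad\delta=\frac{4\operatorname{arcosh}\rho}{\pi\sqrt{\rho^2-1}} . \tag{32}$$

Let $\langle\cdot\rangle$ be the average over $[\omega_*,\omega_+]$ with the probability density

$$\frac{2\omega_+\omega_*}{\pi\omega\sqrt{(\omega_+^2-\omega^2)(\omega^2-\omega_*^2)}} . \tag{33}$$

Under this density $\omega^{-2}$ has the arcsine distribution, so $\langle\omega^{-2}\rangle=(\omega_*^{-2}+\omega_+^{-2})/2$.

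**Theorem 3.** *If $N$ is attainable with $k$ evaluations and $n$ records, then*

$$\left\langle\frac1N\right\rangle\ge\frac1{(2k+n)\ell+2},\qquad\text{and, if }\delta<1,\qquad\left\langle\frac1N\right\rangle\ge\frac{(1-\delta)^2}{2k\ell+2}. \tag{34}$$

*In particular, the cost of any method satisfies $\langle T\rangle\ge1/(3\ell)$. If $\delta<1$, it also satisfies $\langle T\rangle\ge(1-\delta)^2/(2\ell)$.*

No minimum accuracy is assumed here.

**1. A determinant inequality**

Take $\mathbf F$ from Lemma 1 with one set of weights. By the Cauchy-Binet formula,

$$\det(\mathbf 1-z\mathbf F)=\sum_{p=0}^n(-z\lambda)^pe_p(\lambda). \tag{35}$$

Here $e_0=1$, and $e_p$ is the sum of the squared $p\times p$ minors of $\mathbf W^{1/2}\boldsymbol\Phi$. Each $e_p$ has degree at most $2k$.

Put $q=e^{-\ell}$ and

$$\lambda(\zeta)=\tfrac14(\omega_++\omega_*)^2(1-q\zeta)(1-q/\zeta). \tag{36}$$

This maps the unit circle onto $[\omega_*^2,\omega_+^2]$, and $\lambda(q)=0$. It carries the Poisson measure $(1-q^2)|1-q\zeta|^{-2}d\vartheta/2\pi$, with $\zeta=e^{\mathrm i\vartheta}$, to Eq. (33). We use $\langle\cdot\rangle$ for this measure as well.

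Let $\nu\in\{0,1\}$, with $d_0=2k+n$ and $d_1=2k$. Since $\zeta\lambda(\zeta)$ is a polynomial, Eq. (35) shows that

$$\zeta^{d_\nu}\det\big(\mathbf 1-z\zeta^\nu\mathbf F(\lambda(\zeta))\big)$$

is a polynomial in $\zeta$. Its value at $\zeta=q$ is $q^{d_\nu}$. The logarithm of its modulus is subharmonic, and so

$$-d_\nu\ell\le\Big\langle\sum_a\ln|1-z\zeta^\nu f_a|\Big\rangle , \tag{37}$$

where $f_a\ge0$ are the eigenvalues of $\mathbf F$ on the circle.

**2. Averaging with the semicircle distribution**

To turn the logarithm into a quadratic function we use the semicircle distribution, which is the equilibrium measure in a quadratic field[17]. Define

$$\phi(z)=\frac1{2\pi}\int_0^4\ln|1-z/u|\,\sqrt{u(4-u)}\,du . \tag{38}$$

This function is continuous, and $\phi(0)=0$. Off $[0,4]$ it is locally the real part of an analytic function whose derivative is the Cauchy transform $\sigma(z)$ of the semicircle distribution. That transform is the root of $\sigma+1/\sigma=z-2$ with $|\sigma|<1$. Thus $\phi$ has Lipschitz constant 1.

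On $(0,4)$ we have $\phi'(x)=(x-2)/2$. For $x>4$ we have $\phi'(x)\le1\le(x-2)/2$. Therefore $\phi(x)\le-x+x^2/4$ for $x\ge0$. By the Lipschitz bound, on the unit circle,

$$\phi(\zeta^\nu x)\le-\alpha_\nu x+x^2/4,\qquad\alpha_\nu=1-|1-\zeta^\nu|\in[-1,1]. \tag{39}$$

Set $z=y/u$ in Eq. (37), with $y>0$, and average over $u$ as in Eq. (38). This gives

$$y\langle\alpha_\nu\operatorname{tr}\mathbf F\rangle\le d_\nu\ell+\tfrac14y^2\langle\operatorname{tr}\mathbf F^2\rangle .$$

Add the average of the elementary inequality $y\alpha_\nu(1-\operatorname{tr}\mathbf F)\le2+y^2(1-\operatorname{tr}\mathbf F)^2/8$. Taking expectations and using Eq. (9), we find

$$y\langle\alpha_\nu\rangle\le d_\nu\ell+2+\tfrac14y^2\langle1/N\rangle . \tag{40}$$

If $\langle\alpha_\nu\rangle>0$, the choice $y=2(d_\nu\ell+2)/\langle\alpha_\nu\rangle$ yields $\langle1/N\rangle\ge\langle\alpha_\nu\rangle^2/(d_\nu\ell+2)$.

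We have $\alpha_0=1$. The substitution $u=\cos(\vartheta/2)$ gives

$$1-\langle\alpha_1\rangle=\langle|1-\zeta|\rangle=\frac4{\pi\rho}\int_0^1\frac{du}{1-(1-\rho^{-2})u^2}=\delta . \tag{41}$$

This proves Eq. (34). The statements on $T$ follow by using $n\le k$ and letting $k\to\infty$. ∎

## VI. Examples and discussions

We compare an arbitrary method with the limiting cost $T_g^*$ of Eq. (7). For a smaller time interval, $T_g\le(2/\omega_+\Delta t)^2\,T_g^*$, so the possible gains grow by at most this factor.

**1. Optimal friction coefficient**

The optimal friction of Ref. [1] for the slowest mode corresponds to $g=1/r$. The largest cost on the band is then $r$. Theorem 3 with $\omega_*=\omega_-$ shows that every method has

$$\max_\omega T(\omega)\ge\frac{(1-\delta)^2}{2\ell}=\frac r4\left[1-O\!\left(\frac{\ln r}r\right)\right] \tag{42}$$

for large $r$. The possible gain in the worst mode is at most about 4.6 for $r=100$ and about 4.1 for $r=1000$. The bound tends to 4 as $r\to\infty$.

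**2. Range of the friction coefficient**

Friction coefficients from the optimal value to the high friction limit correspond to $1/r\le g\le1$.

**Corollary.** *Let $r\ge2$ and $1/r\le g\le1$. Every method has a frequency in the band at which its cost exceeds $T_g^*/6$.*

*Proof.* Apply Theorem 3 with $\omega_*=\omega_+\min(g,1/2)$. Eq. (7) gives $\langle T_g^*\rangle=g(\rho^2+1)/4+1/(2g)$.

For $g\le1/2$ this equals $(3+g^2)/(4g)$, and $\ell\le2g\ln3$ by convexity. Hence $3\ell\langle T_g^*\rangle\le(39/8)\ln3<6$.

For $1/2\le g\le1$ we have $\ell=\ln3$ and $\langle T_g^*\rangle\le7/4$. Hence $3\ell\langle T_g^*\rangle\le(21/4)\ln3<6$.

In both cases $\langle T\rangle\ge1/(3\ell)>\langle T_g^*\rangle/6$. ∎

Outside this range the middle scheme is improved at every frequency simply by changing $g$. Indeed, $T_g^*(\omega)$ decreases with $g$ for $g<\omega/\omega_+$ and increases afterwards. The uniform gain becomes arbitrarily large far from the range, since

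$$\frac{T_g^*}{T_{1/r}^*}\ge\frac1{2gr}\quad(g<1/r),\qquad\frac{T_g^*}{T_1^*}\ge\frac g2\quad(g>1). \tag{43}$$

The second case is virtual dynamics. The friction range recommended in Ref. [1] thus remains the appropriate one when the comparison is extended to all force-based algorithms.

**3. Broadband thermostats**

Suppose that every mode is to be sampled within a factor $L$ of the cost it would have with its own optimal friction. This means $N_j(\omega)\ge k\omega/(L\omega_+)$ on each $I_j$. Under the assumptions of Theorem 2, the lower bound with $M_j=\Omega_j/\omega_+$ and $t=k/L$ gives

$$L\ge c\,\lfloor\log_2r\rfloor . \tag{44}$$

The upper bound with $M_j=\Omega_{j-1}/\omega_+$ shows that $L=4\lfloor\log_2r\rfloor$ is reached for large $k$ by one run per octave.

The loss of efficiency with bandwidth observed for fitted thermostats[5, 6] therefore has a counterpart for every algorithm of Section II. Time-dependent friction, randomized trajectory lengths, interacting replicas and nonlinear feedback cannot remove the logarithm.

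## VII. Conclusion remarks

For large harmonic systems with unknown normal modes, we have determined up to a universal constant the number of force evaluations needed to estimate the mode energies with a prescribed high accuracy in each octave. It is the sum of the costs of separately tuned runs of the middle scheme. At the stability limit, the worst-mode optimum of Ref. [1] can be improved by at most a factor $4+o(1)$ on a broad band.

The results have three limitations.

1) The best constants remain open. The asymptotic worst-mode cost lies between $r/4$ and $r$, and the proof of Theorem 1 gives a large value of $C$.

2) For nonlinear algorithms we take $D\to\infty$ at fixed $k$, and we have not estimated how large $D$ must be. Estimators with negative weights are not covered.

3) The matching upper bound is proved only for harmonic potentials. Standard splitting schemes can be much slower on anharmonic convex potentials[18].

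## Appendix A. Removal of a pole by elementary factors

We give the form of Potapov's construction[12] needed in Section IV. For a rational matrix $\mathbf X$, let $\deg\mathbf X$ be the largest order of the pole at $\mathrm i$ among all its minors, and zero if there is no such pole. By the Cauchy-Binet formula, this number is unchanged on multiplication by a matrix that is analytic and invertible at $\mathrm i$.

Suppose that $\deg\mathbf X>0$. Let $p\ge1$ be the largest pole order of an entry. Let $\boldsymbol\Pi$ project onto the first nonzero column of $\lim_{v\to\mathrm i}(v-\mathrm i)^p\mathbf X$. We show that left multiplication by the factor (21) lowers $\deg\mathbf X$ by one.

After a constant unitary transformation of the rows and a permutation of the columns, that column is the first one and is a multiple of the first basis vector. The entry $x=X_{11}$ has a pole of order $p$. The other entries of its column have poles of lower order, and no entry has a pole of higher order. Gaussian elimination gives

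$$\mathbf X=\begin{pmatrix}1&0\\\mathbf l&\mathbf 1\end{pmatrix}\begin{pmatrix}x&0\\0&\mathbf X'\end{pmatrix}\begin{pmatrix}1&\mathbf u^T\\0&\mathbf 1\end{pmatrix}, \tag{A1}$$

where $\mathbf l$ and $\mathbf u$ are analytic at $\mathrm i$, and $\mathbf l(\mathrm i)=0$. Hence $\deg\mathbf X=p+\deg\mathbf X'$. Moreover,

$$\begin{pmatrix}b&0\\0&\mathbf 1\end{pmatrix}\mathbf X=\begin{pmatrix}1&0\\\mathbf l/b&\mathbf 1\end{pmatrix}\begin{pmatrix}bx&0\\0&\mathbf X'\end{pmatrix}\begin{pmatrix}1&\mathbf u^T\\0&\mathbf 1\end{pmatrix}. \tag{A2}$$

The vector $\mathbf l/b$ is analytic at $\mathrm i$, so the new degree is $p-1+\deg\mathbf X'$.

After $\deg\mathbf X$ steps no pole remains at $\mathrm i$. The factors have poles only at $-\mathrm i$, and all choices are Borel functions of $\mathbf X$. This constructs $\mathbf B_+$. Exchanging $\mathrm i$ and $-\mathrm i$, and replacing $b$ by $1/b$, constructs $\mathbf B_-$. ∎

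## References

1. D. Li, X. Han, Y. Chai, C. Wang, Z. Zhang, Z. Chen, J. Liu, and J. Shao, "Stationary state distribution and efficiency analysis of the Langevin equation via real or virtual dynamics," J. Chem. Phys. **147**, 184104 (2017).
2. Z. Zhang, X. Liu, Z. Chen, H. Zheng, K. Yan, and J. Liu, J. Chem. Phys. **147**, 034109 (2017).
3. B. Leimkuhler and C. Matthews, Appl. Math. Res. Express **2013**, 34 (2013).
4. N. Grønbech-Jensen and O. Farago, Mol. Phys. **111**, 983 (2013).
5. M. Ceriotti, G. Bussi, and M. Parrinello, "Colored-noise thermostats à la carte," J. Chem. Theory Comput. **6**, 1170 (2010).
6. M. Ceriotti, D. E. Manolopoulos, T. E. Markland, and M. Rossi, "Path integral methods in atomistic modelling: An introduction," arXiv:2603.28588.
7. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599.
8. H. Zhou and T. Suzuki, "On complexity of Gaussian sampling," arXiv:2610.20492. See Lemmas 4.3 and 4.4, which build on OpenAI, "Subpolynomial query complexity for well-conditioned log-concave sampling," preprint (2026).
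9. E. Dogariu, "Sharp lower bounds for parallel log-concave sampling," arXiv:2611.15849.
10. M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.
11. T. Kailath, *Linear Systems* (Prentice-Hall, 1980).
12. V. P. Potapov, Trudy Moskov. Mat. Obšč. **4**, 125 (1955).
13. J. Bourgain, "Vector-valued singular integrals and the $H^1$-BMO duality," in *Probability Theory and Harmonic Analysis* (Dekker, 1986), pp. 1-19.
14. T. Hytönen, J. van Neerven, M. Veraar, and L. Weis, *Analysis in Banach Spaces*, Vol. I (Springer, 2016).
15. H. W. Bode, *Network Analysis and Feedback Amplifier Design* (Van Nostrand, 1945).
16. G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. (Cambridge University Press, 1952), Chapter IX.
17. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).
18. N. Bou-Rabee, "Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics," arXiv:2608.25279.
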